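# Method comparison without an error ratio – distribution-free confidence intervals for Passing-Bablok regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Passing-Bablok regression and its block version for repeated measurements report a confidence interval whose limits are two ordered pairwise slopes. Their ranks are read from the null distribution of Kendall's statistic and shifted by a common offset. This presupposes that the errors of the two methods agree in distribution after rescaling by the slope. Here we remove that assumption. We leave the lower limit unshifted and shift the upper limit by the number of negative slopes. Beyond a sample size that depends only on the level and on the share of the largest group, the new interval has at least its tabulated coverage. This holds with no remainder term, for all true values, all pairs of continuous error distributions and any overlap between groups. The proof rests on a lattice local limit theorem for Kendall's statistic. It also shows that Kendall's test is unbiased against all positively quadrant dependent alternatives in sufficiently large samples. For the usual Passing-Bablok interval we identify the least favourable distribution, which is that of Wilcoxon's signed-rank statistic. Under its own assumptions, a nominal 95% interval guarantees only 74.2% in the limit.

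keywords: Passing-Bablok regression, Theil-Sen regression, method comparison, errors-in-variables, repeated observations, Kendall's tau, quadrant dependence, local limit theorem

## 1 Introduction

Suppose that the true values of two measurement methods satisfy $\tilde y=\alpha+\beta\tilde x$. If $\tilde x$ is observed exactly, Theil-Sen regression [16, 18] gives a confidence interval for $\beta$ whose level does not depend on the error distribution. Errors in $x$ bias rank estimates of the slope [12]. Passing and Bablok [14] therefore shifted the Theil-Sen ranks by an offset $K$, and their regression (PBR) has become a standard in laboratory medicine [4]. Baumdicker and Hölker [1] adapted it to repeated measurements by discarding the slopes within groups. They proposed the variance for tied ranks as a conservative choice when groups overlap.

Two problems remain. First, PBR assumes that the ratio of the error scales equals the unknown slope. This fails, for instance, when two methods agree on average but one is more precise. Second, the level is not established even under that assumption. The distribution of $K$ depends on that of the data, and neither [14] nor [1, Section 5.3] obtains a distribution-free choice of ranks. Dufey [6] and Raymaekers and Dufey [15] relate PBR to Kendall's tau of rotated data. They note that the null variance needs restrictive conditions and replace it by an estimate. Their intervals are asymptotic and still require the error ratio to be specified.

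We solve both problems by using different offsets at the two ends. The resulting interval is a rank analogue of the bounds of Gini [10] and Frisch [9], which place the true slope between the direct and the reverse least squares slope. Our main result is that the unchanged tied-rank table calibrates this interval for all error distributions at once.

It is easy to see that measurement errors move the *mean* of Kendall's statistic in the safe direction. But they also change its variance and the rest of its distribution, and all these effects can be arbitrarily small. A normal approximation cannot decide which one prevails. The classical comparisons of distributions by Lehmann [13] and Yanagimoto and Okamoto [19] require regression dependence. Arbitrary errors give only quadrant dependence, under which the results of [13, 17] control the mean of Kendall's statistic. We prove the corresponding inequality for its tail.

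Section 2 contains the model and the intervals. The results are stated in Section 3, and their scope and limits are discussed in Section 4. All proofs are collected in Section 5.

## 2 Passing-Bablok intervals for grouped data

### 2.1 The model

We observe $n$ points in $m$ groups of sizes $p_1,\dots,p_m$. A group consists of the repeated measurements of one sample. *No replicates* means that all $p_k=1$. The points are
$$x_i=\tilde x_i+\varepsilon_i,\qquad y_i=\alpha+\beta\tilde x_i+\eta_i,\qquad i=1,\dots,n.$$
Here $\beta>0$, and the true values $\tilde x_i$ are non-random and constant within groups. All $2n$ errors are independent and have continuous distribution functions. Each result will specify which of the following conditions it uses.

**Assumptions 2.1.**

- (i) *Common distributions.* The $\varepsilon_i$ share one distribution, and the $\eta_i$ share one distribution.
- (ii) *Error ratio.* For each $i$, $\beta\varepsilon_i$ and $\eta_i$ have the same distribution.
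- (iii) *Symmetry.* Every error is symmetric about zero.

The setting of [1] imposes both (i) and (ii).

### 2.2 Intervals with one and with two offsets

Let $\mathcal N_i$ be the set of indices outside the group of $i$. There are $N=\binom n2-\sum_k\binom{p_k}2$ slopes $S_{ij}=(y_i-y_j)/(x_i-x_j)$ between different groups. We order them as $S_{(1)}\le\dots\le S_{(N)}$. We set $S_{(r)}=-\infty$ for $r<1$ and $S_{(r)}=\infty$ for $r>N$.

**Definition 2.2** (tied-rank distribution). Order the groups and give the points independent uniform labels. Let $J$ count the between-group pairs in which the point from the later group has the larger label. Put
$$\gamma_M=2\,\mathbb P(J<M).$$

This is the Jonckheere-Terpstra null distribution [11], which is Kendall's if there are no replicates. Its generating function is a normalized $q$-multinomial coefficient, so the order of the groups is irrelevant. It is symmetric about $N/2$, and
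$$\mathbb V[2J]=\tfrac1{18}\Big(n(n-1)(2n+5)-\sum_kp_k(p_k-1)(2p_k+5)\Big).$$

**Definition 2.3** (intervals). Among the $N$ slopes, let $K$ be the number below $-1$ and $K_0$ the number below $0$. The *Passing-Bablok interval* and the *two-offset interval* are
$$I_{PB}=\big[S_{(M+K)},\,S_{(N+1-M+K)}\big],\qquad I=\big[S_{(M)},\,S_{(N+1-M+K_0)}\big].$$

Always $I_{PB}\subset I$, and the two coincide if no slope is negative.

## 3 Results

Throughout, we fix $c\in(0,\frac13]$ and assume $\max_kp_k\le(1-c)n$. The threshold $n_0$ depends on $c$ only.

**Theorem 1** (coverage without an error ratio). *There is $n_0$ with the following property. If $n\ge n_0$, $c\le\gamma_M\le1-c$ and Assumption 2.1(i) holds, then*
$$\mathbb P\big(\beta<S_{(M)}\big)\le\frac{\gamma_M}2,\qquad \mathbb P\big(\beta>S_{(N+1-M+K_0)}\big)\le\frac{\gamma_M}2.$$
*Both are equalities if the groups are almost surely separated on both axes. Hence, over all true values and all pairs of error distributions,*
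$$\min\,\mathbb P(\beta\in I)=1-\gamma_M.$$

No moments, densities or symmetry are needed, and the two error distributions need not be related. In particular, rejecting $\beta=1$ when $1\notin I$ is a test of size exactly $\gamma_M$ for a proportional difference between the methods.

Theorem 1 follows from a general inequality. A pair $(X,R)$ is *negatively quadrant dependent* if
$$\mathbb P(X\le x,R\le r)\le\mathbb P(X\le x)\,\mathbb P(R\le r)\quad\text{for all }x,r.$$
It is *positively quadrant dependent* if the reverse inequality holds.

**Theorem 2** (Kendall's statistic under quadrant dependence). *Let $Z_i=(X_i,R_i)$, $i\le n$, be independent with continuous marginals, and let the $R_i$ be identically distributed. Let $T$ count the between-group pairs with $(X_i-X_j)(R_i-R_j)>0$. There is $n_0$ such that the following holds for $n\ge n_0$ and every integer $t$ with $c\le2\,\mathbb P(J\ge t)\le1-c$.*

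*(a) If every $Z_i$ is negatively quadrant dependent, then $\mathbb P(T\ge t)\le\mathbb P(J\ge t)$.*

*(b) If every $Z_i$ is positively quadrant dependent and there are no replicates, then $\mathbb P(T\ge t)\ge\mathbb P(J\ge t)$.*

**Corollary 3.1** (Kendall's test). *Fix a level in $(0,\frac12)$ and consider iid pairs with continuous marginals. Beyond a sample size depending only on the level, Kendall's one-sided test keeps its size over all negatively quadrant dependent distributions. It is also unbiased against all positively quadrant dependent ones.*

The threshold cannot be removed, and the limiting width of $I$ cannot be reduced in general.

**Proposition 3.2** (sharpness). *Suppose there are no replicates.*

*(a) For every $n\ge3$ there is a model satisfying Assumption 2.1(i) with $\mathbb P(\beta<S_{(1)})>\gamma_1/2$. Thus no single threshold serves all levels.*

*(b) Let the true values be sampled from a normal distribution, and let the errors be normal and satisfy Assumption 2.1(i). Write $\Sigma$ for the covariance matrix of $(x_i,y_i)$. At a fixed level, the limits of $I$ converge in probability to $\Sigma_{xy}/\Sigma_{xx}$ and $\Sigma_{yy}/\Sigma_{xy}$. Any confidence set of level $1-\gamma$ under Assumption 2.1(i) contains each number strictly between these values with probability at least $1-\gamma$.*

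We next determine what the usual interval guarantees in the case it was designed for. Let $s_1,s_2,\dots$ be independent fair signs, and let
$$W=\sum_{i=1}^{n-1}i\,s_i$$
be Wilcoxon's signed-rank statistic. For $\gamma\in(0,1)$ put $z=\Phi^{-1}(1-\gamma/2)$, where $\Phi$ is the standard normal distribution function.

**Theorem 3** (worst-case coverage of the Passing-Bablok interval). *Let $\beta=1$.*

*(a) Suppose there are no replicates, $n\ge n_0$ and $c\le\mathbb P(|W|>N-2M)\le1-c$. Over all models satisfying Assumption 2.1(ii),*
$$\inf\,\mathbb P(1\in I_{PB})=\mathbb P(|W|\le N-2M).$$
*The infimum is the same over iid bounded symmetric errors, and over normal errors with a constant coefficient of variation.*

*(b) For general groups, let $n\to\infty$ and $\gamma_M\to\gamma$. Over all models satisfying Assumptions 2.1(i) and (ii),*
$$\inf\,\mathbb P(1\in I_{PB})=2\Phi\big(z/\sqrt\rho\,\big)-1+o(1),\qquad \rho=\frac{3\sum_kp_k(n-p_k)^2}{n^3-\sum_kp_k^3}.$$

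Combining the two offsets with Wilcoxon's variance also covers errors whose distributions change from one measurement to the next.

**Theorem 4** (heteroscedastic errors without an error ratio). *Let $M=\lfloor\frac12(N-z\sqrt{n^3/3})\rfloor$. Over all models satisfying Assumption 2.1(iii),*
$$\liminf_{n\to\infty}\ \inf\,\mathbb P(\beta\in I)\ge1-\gamma,$$
*with equality if there are no replicates.*

## 4 Discussion and comparison of the two intervals

There are two ways to make the Passing-Bablok interval distribution-free. One can keep the offset and, without replicates, replace Kendall's table by Wilcoxon's. This widens the window of ranks by a factor close to $\sqrt3$. Or one can keep the table and split the offset, which makes the error ratio irrelevant.

Theorem 1 shows in which sense the tied-rank calibration of [1] is conservative. The statistic $\tilde C$ of that paper equals $2T-N$ for the pairs $(x_i,y_i-\beta x_i)$. It is treated there as centred, but by (5) below its mean is in general negative when groups overlap. It is the upper tail of $\tilde C$ that the tied-rank table controls. The interval $I_{PB}$ itself need not be conservative, since $\rho=3(m-1)/(m+1)$ for $m$ equal groups.

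| groups | $\rho$ | $I_{PB}$, error ratio assumed | $I$, no error ratio |
|---|---|---|---|
| 2 equal | 1 | .950 | .950 |
| 3 equal | 3/2 | .890 | .950 |
| 10 equal | 27/11 | .789 | .950 |
| no replicates | 3 | .742 | .950 |

*Table 1: Limiting worst-case coverage at nominal level .95 under Assumption 2.1(i).*

The price of the second offset can be read from the data. Without replicates, $I_{PB}$ spans about $zn^{3/2}/3$ ranks. The interval $I$ spans $K_0=N(1-\tau)/2$ more, where $\tau$ is Kendall's correlation between the methods. For $n=100$, $\tau=0.95$ and $\gamma=0.05$, this is about 19% more ranks.

For fixed overlapping error distributions, $I$ does not in general shrink to a point. Proposition 3.2(b) shows that this is unavoidable without replicates. With $p$ replicates in each of many groups, Theorem 1 can also be applied to the group means. In the normal model the limiting width is then $O(1/p)$.

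We have not determined the smallest $n_0$, and the value implicit in the proof is far beyond practical sample sizes. A cruder bound holds for every $n$. By (5) and the bounded differences inequality, for $M\le N/2$ each error probability in Theorem 1 is at most
$$\exp\Big(-\frac{(N-2M)^2}{2\sum_kp_k(n-p_k)^2}\Big).$$

## 5 Proofs

Constants in $O(\cdot)$, $\gtrsim$ and $\asymp$ depend only on $c$ and on the constant $\Gamma$ below. All estimates are uniform in the distributions and the group sizes. We write $\phi=\Phi'$.

### 5.1 A local limit theorem

Let $Z_i$ and $T$ be as in Theorem 2, for now without a dependence assumption. After a common monotone transformation, the $R_i$ are uniform on $[0,1]$. Let $F_i$ be the distribution function of $X_i$, and define
$$\Delta_i(x,r)=F_i(x)r-\mathbb P(X_i\le x,R_i\le r),\qquad d_i(x)=\sum_{j\in\mathcal N_i}(2F_j(x)-1),$$
$$D=\sum_i\sum_{j\in\mathcal N_i}\iint|\Delta_i|\,dF_j\,dr,\qquad \sigma^2=\frac1{12}\sum_i\mathbb E\,d_i(X_i)^2.$$
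Let $\chi(\cdot,\cdot)$ be the indicator that two points are concordant. Then
$$\mathbb E\,\chi((x,r),Z_j)=\tfrac12+(2F_j(x)-1)(r-\tfrac12)-2\Delta_j(x,r).\tag{1}$$
Let $a$ be bounded, continuous and nondecreasing, let $\Psi$ be smooth, and let $U$ be an independent uniform variable. Integration by parts in both variables gives Hoeffding's formula
$$\mathbb E\Psi(a(X_i),R_i)-\mathbb E\Psi(a(X_i),U)=-\iint\partial_1\partial_2\Psi(a(x),r)\,\Delta_i(x,r)\,da(x)\,dr.\tag{2}$$

We will condition on up to three points. Accordingly, a *perturbation* of $T$ is a statistic
$$T'=u_0+\sum_{i\notin Q}u_i(Z_i)+\sum_{\substack{i<j,\ j\in\mathcal N_i\\ i,j\notin Q}}\chi(Z_i,Z_j),$$
where $|Q|\le3$, and the constant $u_0$ and the functions $u_i$ take values in $\{0,1,2,3\}$. This includes $T$ itself.

**Proposition 5.1.** *Fix $\Gamma$ and suppose $D\le\Gamma n^{3/2}$. Let $T'$ be a perturbation. Put $\mu=\mathbb ET$, $f(\theta)=\mathbb Ee^{\mathrm i\theta(T'-\mu)}$ and $\theta_0=n^{-3/2+1/40}$.*

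*(a) We have $\sigma^2\asymp n^3$ and $\mathbb V[T']\sim\sigma^2$.*

*(b) For $|\theta|\le\theta_0$, $f(\theta)=e^{-\sigma^2\theta^2/2}+O(n^{-1/5})$. For $\theta_0\le|\theta|\le\pi$, $f(\theta)=O(n^{-4})$.*

*(c) Uniformly in the integer $t$,*
$$\mathbb P(T'=t)=\frac1\sigma\phi\Big(\frac{t-\mu}\sigma\Big)+o(n^{-3/2}),\qquad \mathbb P(T'=t+1)-\mathbb P(T'=t)=O(n^{-3}).$$

The local limit theorem for permutation patterns in [8] concerns windows of growing length, whereas we need single integers and their differences. The Taylor expansion in Step 3 is a standard device for U-statistics [3]. Step 4 uses decoupling, as in [2, 5].

*Proof.* **Step 1: a cut at which the dependence is weak.** Put $\delta_i(x)=\max_r|\Delta_i(x,r)|$. The function $\Delta_i(x,\cdot)$ is 1-Lipschitz and vanishes at $0$ and $1$. Hence $\delta_i(x)^2\le\int|\Delta_i(x,r)|\,dr$, and Cauchy-Schwarz gives
$$\sum_i\sum_{j\in\mathcal N_i}\int\delta_i\,dF_j\le n\sqrt D=O(n^{7/4}).\tag{3}$$
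Also $|\delta_i(x)-\delta_i(x')|\le|F_i(x)-F_i(x')|$.

Split the indices into two unions of groups, $A$ and $B$, each of size at least $cn$. To do so, take for $A$ a group of size at least $cn$ if there is one. Otherwise add groups until that size is first reached. Let $F_A,\delta_A$ and $F_B,\delta_B$ be the averages of $F_i,\delta_i$ over these sets. By (3), both $\int\delta_A\,dF_B$ and $\int\delta_B\,dF_A$ are $O(n^{-1/4})$.

Regard $\psi=F_A-F_B$ as a continuous function of $u=F_A+F_B\in[0,2]$. Exchanging $A$ and $B$ if necessary, assume $\psi(1)\ge0$. Let $u^*$ maximize $\psi(u)-|u-1|/2$. Then
$$|u^*-1|/2\le\psi(u^*)\le1-|u^*-1|.$$
So $|u^*-1|\le2/3$, and a point $x^*$ corresponding to $u^*$ has $F_A(x^*)\ge1/3$ and $1-F_B(x^*)\ge1/3$.

Let $w=n^{-1/8}$. By maximality, $F_B$ increases by at least $w/4$ on $[u^*,u^*+w]$, while $F_A$ increases by at most $w$. Averaging over this range with respect to $F_B$ gives
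$$\delta_A(x^*)\le w+\frac4w\int\delta_A\,dF_B=O(n^{-1/8}).$$
Likewise $F_A$ increases by at least $w/4$ on $[u^*-w,u^*]$, so $\delta_B(x^*)=O(n^{-1/8})$.

The sum $\sum_i\mathbb E[d_i(X_i)\mathbf 1(X_i>x^*)]$ is the expected number of between-group pairs separated by $x^*$. It is therefore at least $|A||B|/9$. Cauchy-Schwarz and $|d_i|\le n$ give $\sigma^2\asymp n^3$.

**Step 2: the range $|\theta|\le\theta_0$.** Write the Hoeffding decomposition as
$$T'=\mathbb ET'+\sum_{i\notin Q}h_i(Z_i)+\sum_{i<j}g_{ij}(Z_i,Z_j).$$
Here $\mathbb ET'=\mu+O(n)$, $h_i=O(n)$ and $|g_{ij}|\le2$. Each $g_{ij}$ has conditional mean zero given either argument, so the last sum has variance $O(n^2)$. By (1),
$$h_i=\text{const}+d_i(X_i)(R_i-\tfrac12)+e_i,\qquad |e_i|\le O(1)+2\sum_{j\in\mathcal N_i}\delta_j(X_i).$$
Thus $e_i=O(n)$, and (3) gives $\sum_i\mathbb E|e_i|=O(n^{7/4})$. Apply (2) with $a=d_i$ to $\Psi(d,r)=d(r-\frac12)$ and to its square. This yields
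$$\sum_i\mathbb V[h_i]=\sigma^2+O(nD)+O(n^{11/4})=\sigma^2+O(n^{11/4}),$$
which proves (a). Expanding the characteristic functions of the $h_i$ to second order gives
$$f(\theta)-e^{-\sigma^2\theta^2/2}=O\big(|\theta|n+\theta^2n^{11/4}+|\theta|^3n^4\big)=O(n^{-1/5}).$$

**Step 3: the range $\theta_0\le|\theta|\le n^{-0.9}$.** Put $b_i=1-|\mathbb Ee^{\mathrm i\theta h_i}|$. For a nonempty set $V$ of indices outside $Q$, let $G_V$ be the sum of those $g_{ij}$ that have an index in $V$. Fix $q=20$.

In the expansion of $\mathbb EG_V^{2q}$, a product contributes only if each of its indices occurs at least twice. It then has at most $2q$ distinct indices, at most $q$ of which lie outside $V$. Hence $\mathbb EG_V^{2q}=O((n|V|)^q)$.

Replace $e^{\mathrm i\theta G_V}$ in $f$ by its Taylor polynomial of degree $2q-1$. Multiplying out gives $O(n^{4q})$ bounded products, each involving at most $4q$ indices. For every other $i\in V$, the variable $Z_i$ occurs only in the factor $e^{\mathrm i\theta h_i}$. Therefore
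$$f(\theta)=O\Big(n^{4q}\exp\Big(-\sum_{i\in V}b_i\Big)+(\theta^2n|V|)^q\Big).\tag{4}$$

If $|\theta|\le n^{-1.1}$, let $V$ contain all indices outside $Q$. Since $\theta h_i=o(1)$, we have $\sum b_i\gtrsim\theta^2n^3\ge n^{1/20}$. Also $\theta^2n|V|\le n^{-0.2}$, so (4) is $O(n^{-4})$.

Now let $n^{-1.1}\le|\theta|\le n^{-0.9}$. For $|d|\le n$,
$$1-\big|\mathbb Ee^{\mathrm i\theta d(U-1/2)}\big|\gtrsim\min(1,\theta^2d^2)\ge d^2\min(\theta^2,n^{-2}).$$
Apply (2) to $\Psi(d,r)=e^{\mathrm i\theta d(r-1/2)}$, whose mixed derivative is at most $|\theta|+n\theta^2$ in modulus. Together with the bound on the $e_i$, this gives, for some $c_1>0$,
$$\sum_ib_i\ge c_1n\min(1,\theta^2n^2)-O\big(1+|\theta|n^{7/4}+(|\theta|+n\theta^2)D\big)\gtrsim n^{0.8}.$$
Let $V$ consist of the $\lceil\sqrt n\rceil$ indices with the largest $b_i$. Then $\sum_Vb_i\gtrsim n^{0.3}$ and $\theta^2n|V|=O(n^{-0.3})$. Again (4) is $O(n^{-4})$.

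**Step 4: the range $n^{-0.9}\le|\theta|\le\pi$.** Generate $Z_i$ by drawing two independent copies $Z_i^0,Z_i^1$ and selecting one with a fair bit $\omega_i$. Let $L=\lceil\log^2n\rceil$, and divide $[0,1]$ into consecutive intervals $E_1,\dots,E_{4L}$ of equal length. For $l\le L$ put
$$A_l=\{i\in A\setminus Q:\ X_i^0,X_i^1<x^*,\ R_i^0\in E_{4l-3},\ R_i^1\in E_{4l-1}\},$$
$$B_l=\{j\in B\setminus Q:\ X_j^0,X_j^1>x^*,\ R_j^0\in E_{4l-2},\ R_j^1\in E_{4l}\}.$$
By Step 1,
$$\mathbb E|A_l|\ge|A|\Big(\frac{F_A(x^*)^2}{16L^2}-4\delta_A(x^*)\Big)-3\gtrsim\frac n{L^2},$$
and similarly for $B_l$. By Chernoff's bound, with probability $1-O(n^{-4})$ all these sets have at least $v=\lceil n^{0.9}\rceil$ elements. On this event reduce each to exactly $v$ elements. Condition on all the copies and on the bits outside the reduced sets.

Every pair in $A\times B$ is a between-group pair. For $i\in A_l$ and $j\in B_l$ we have $\chi(Z_i,Z_j)=1-\omega_i+\omega_i\omega_j$. For $i\in A_l$ and $j\in B_{l'}$ with $l\ne l'$, this indicator is constant. Thus
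$$T'=P_A+P_B+\sum_{l=1}^L\Big(\sum_{i\in A_l}\omega_i\Big)\Big(\sum_{j\in B_l}\omega_j\Big),$$
where $P_A$ depends only on bits in $A$, and $P_B$ only on bits in $B$.

Apply Cauchy-Schwarz in the bits of $A$, which removes $P_A$. Expand the resulting square using independent copies $\omega_j'$ of the bits in $B$, and then integrate over the bits of $A$. The squared modulus of the conditional characteristic function is at most
$$\prod_{l=1}^L\mathbb E\,|\cos(\theta Y_l/2)|^v,\qquad Y_l=\sum_{j\in B_l}(\omega_j-\omega_j').$$
Let $\xi=\sin^2(\theta Y_l/2)$ and $\lambda=\min(1,v\theta^2)$. Then $\mathbb E\xi=\frac12(1-\cos^{2v}(\theta/2))\gtrsim\lambda$. Since $\mathbb EY_l^4=O(v^2)$, we also have $\mathbb E\xi^2=O(\lambda^2)$. By the Paley-Zygmund inequality, $\xi\gtrsim\lambda$ with probability bounded away from zero.

Now $v\lambda\ge1$ and $|\cos(\theta Y_l/2)|^v\le e^{-v\xi/2}$. Each factor is therefore at most $1-c_2$ for an absolute $c_2>0$. Hence $|f(\theta)|\le(1-c_2)^{L/2}+O(n^{-4})=O(n^{-4})$, which completes (b).

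Part (c) follows from (b) by Fourier inversion on $[-\pi,\pi]$. Taking a difference in $t$ multiplies the integrand by a factor of modulus at most $|\theta|$. ∎

### 5.2 Proof of Theorem 2

Proposition 5.1 applies to independent coordinates with separated groups. So $J$ is asymptotically normal with variance of order $n^3$, and the condition on $t$ gives $t-N/2\asymp n^{3/2}$. We first remove the dependence and then the overlap.

**Removing the dependence.** Assume negative quadrant dependence, that is, $\Delta_i\ge0$. For $0\le s\le1$, let $\mathbb P_s$ be the model in which each $Z_i$ independently has its true distribution with probability $s$, and the product of its marginals otherwise. This preserves the marginals and replaces $\Delta_i$ by $s\Delta_i$. Put $\Pi(s)=\mathbb P_s(T\ge t)$ and
$$D'=\sum_i\sum_{j\in\mathcal N_i}\mathbb E\Delta_i(Z_j)\ge0.$$
By (1) and (2),
$$\mathbb E_sT=\frac N2-(2s-s^2)D-s^2D'.\tag{5}$$

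Disjoint pairs are independent, so $\mathbb V[T]\le n^3$. If $D+D'>\Gamma n^{3/2}$, Chebyshev's inequality gives $\mathbb P(T\ge t)\le\Gamma^{-2}$. Choose $\Gamma$ so that this is at most $c/2$; then (a) holds in this case. From now on assume $D+D'\le\Gamma n^{3/2}$. Proposition 5.1 then applies to every $\mathbb P_s$, and $t-\mathbb E_sT=O(n^{3/2})$.

Fix all points except $Z_i=(x,r)$. The indicator $\mathbf 1(T\ge t)$ is constant on the cells of the grid formed by the lines $x=X_j$ and $r=R_l$, for $j,l\in\mathcal N_i$. Off these lines it equals a function of $x$, plus a function of $r$, plus
$$\sum_{j,l\in\mathcal N_i}c_{ijl}\,\mathbf 1(x>X_j,\ r>R_l).$$
Here $c_{ijl}$ is the mixed difference at the vertex $(X_j,R_l)$: the values to the north-east and south-west minus the other two. The marginals do not depend on $s$, and $\frac d{ds}\mathbb P_s(X_i>x,R_i>r)=-\Delta_i(x,r)$. The product rule gives
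$$-\Pi'(s)=\sum_i\sum_{j,l\in\mathcal N_i}\mathbb E_s\big[\Delta_i(X_j,R_l)\,c_{ijl}\big].\tag{6}$$

Let $T'$ be the count obtained by placing $Z_i$ at $(X_j,R_l)$ and omitting the pairs $\{i,j\}$ and $\{i,l\}$. Conditionally on $Z_j$ and $Z_l$, it is a perturbation of $T$.

*Case $j=l$.* The count is $T'+1$ in the north-east and south-west cells, and $T'$ in the other two. So $c_{ijj}=2\cdot\mathbf 1(T'=t-1)$. By Proposition 5.1(c), $\mathbb E_s[c_{ijj}\mid Z_j]\ge c_3n^{-3/2}$ for some $c_3>0$. Moreover,
$$\mathbb E_s\Delta_i(Z_j)\ge(1-s)\iint\Delta_i\,dF_j\,dr.$$
These terms contribute at least $c_3(1-s)Dn^{-3/2}$ to (6).

*Case $j\ne l$.* Crossing the vertical line changes only the pair $\{i,j\}$, and crossing the horizontal line changes only $\{i,l\}$. The four counts are $T'$, $T'+1$, $T'+1$ and $T'+2$, with the equal ones in opposite cells. So
$$c_{ijl}=\pm\big(\mathbf 1(T'=t-2)-\mathbf 1(T'=t-1)\big),$$
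with a sign determined by $Z_j$ and $Z_l$. By Proposition 5.1(c), $\mathbb E_s[c_{ijl}\mid Z_j,Z_l]=O(n^{-3})$. Since $X_j$ and $R_l$ are independent, $\mathbb E_s\Delta_i(X_j,R_l)=\iint\Delta_i\,dF_j\,dr$. These terms contribute $O(Dn^{-2})$ in total.

Both contributions carry the factor $D$, however small it is. Integrating (6) gives
$$\Pi(0)-\Pi(1)\ge D\Big(\frac{c_3}2n^{-3/2}-O(n^{-2})\Big)\ge0\qquad\text{for }n\ge n_0.\tag{7}$$

Under positive quadrant dependence, define $D'$ with $|\Delta_i|$. Then the deviation from $N/2$ in (5) changes sign. If $D+D'>\Gamma n^{3/2}$ with $\Gamma$ large, Chebyshev's inequality gives $\mathbb P(T\ge t)\ge\frac12$. Otherwise the same evaluation of (6) gives $\Pi(1)\ge\Pi(0)$. Without replicates $\Pi(0)=\mathbb P(J\ge t)$, which proves (b).

**Removing the overlap.** It remains to show $\Pi(0)\le\mathbb P(J\ge t)$. We use a lemma that will also serve for Theorem 3.

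**Lemma 5.2.** *Let $v_0>v_1$ both be of order $n^3$, and let $y\asymp n^{3/2}$. Let $f_j=e^{\ell_j}$, $j=0,1$, with $\ell_j$ real. Suppose that uniformly for $|\theta|\le\theta_0$,*
$$\ell_j(\theta)=-\tfrac12v_j\theta^2(1+o(1)),\qquad \ell_1(\theta)-\ell_0(\theta)=\tfrac12(v_0-v_1)\theta^2(1+o(1)).$$
*Then, for large $n$,*
$$\int_{-\theta_0}^{\theta_0}(f_1-f_0)\frac{\sin\theta y}\theta\,d\theta\gtrsim(v_0-v_1)n^{-3}.$$
*This remains true if the integrand is multiplied by a uniform factor $1+o(1)$.*

*Proof.* Write $f_1-f_0=(\ell_1-\ell_0)\int_0^1e^{(1-s)\ell_0+s\ell_1}ds$ and $v_s=(1-s)v_0+sv_1$. Rescale $\theta$ by $n^{3/2}$ and use dominated convergence, together with
$$\int_{\mathbb R}\theta\sin(\theta y)e^{-v\theta^2/2}\,d\theta=2\pi yv^{-3/2}\phi(y/\sqrt v).$$
The integral in the lemma equals
$$(v_0-v_1)\Big(\pi\int_0^1yv_s^{-3/2}\phi(y/\sqrt{v_s})\,ds+o(n^{-3})\Big).\qquad∎$$

Under $\mathbb P_0$, condition on the order of the $X_i$. Then $T$ is symmetric about $N/2$. Call a triple *interlaced* if its two outer points in this order belong to one group and its middle point to another. Let $\Lambda$ be the number of such triples. If $\Lambda=0$, the groups are separated and $T$ is distributed as $J$. Assume $\Lambda\ge1$.

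Two concordance indicators with a common point have covariance $1/12$ if the other two points lie on the same side of it, and $-1/12$ otherwise. A triple from three groups therefore contributes the same amount to the variance in every order. A triple from two groups contributes $-1/6$ if it is interlaced and $1/6$ if not. Thus
$$\mathbb V[J]-\mathbb V[T]=\Lambda/3.$$

For each fixed $r\ge3$, the cumulants satisfy
$$\kappa_r(T)-\kappa_r(J)=O_r(\Lambda n^{r-2}).\tag{8}$$
To see this, expand $\kappa_r(T)$ into joint cumulants of $r$ concordance indicators. Let $w_r(V)$ be the sum of the terms whose pairs cover exactly the index set $V$. A term vanishes unless its pairs form a connected graph. So $w_r(V)=0$ for $|V|>r+1$, and $w_r(V)=O_r(1)$ otherwise.

By inclusion-exclusion, $w_r(V)$ is determined by the distributions of the counts restricted to subsets of $V$. If $V$ contains no interlaced triple, these are tied-rank distributions, which depend only on group sizes. Then $w_r(V)$ is the same as for separated groups. Only $O_r(\Lambda n^{r-2})$ sets of size at most $r+1$ contain an interlaced triple. This proves (8).

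For large $r$ we use [8, Theorem 5]. It states that a sum of $N$ variables bounded by one, with a dependency graph of maximal degree at most $d-1$, has $|\kappa_r|\le N(2d)^{r-1}r^{r-2}$. With $d=2n$, this gives $|\kappa_r|\le r!\,n(4en)^r$ for both $T$ and $J$.

Let $f_1,f_0$ be the characteristic functions of $T-N/2$ and $J-N/2$. Their cumulant series $\ell_1,\ell_0$ converge for $|\theta|\le\theta_0$ and are real. In each series the terms with $r\ge3$ sum to $o(n^3\theta^2)$. Using (8) for $r\le10$ and the general bound for $r\ge11$, we get
$$\ell_1-\ell_0=\frac{\Lambda\theta^2}6+O\big(\Lambda\theta^2\,n\theta_0+n^3\theta^2(n\theta_0)^9\big)=\frac{\Lambda\theta^2}6(1+o(1)).$$

Proposition 5.1 applies to the conditioned statistic with $D=0$: take the $X_i$ uniform on disjoint intervals in the given order. Hence both variances have order $n^3$, and $f_0,f_1=O(n^{-4})$ for $\theta_0\le|\theta|\le\pi$. With $y=t-(N+1)/2$, symmetry and Fourier inversion give
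$$\mathbb P(J\ge t)-\mathbb P(T\ge t)=\frac1{4\pi}\int_{-\pi}^\pi(f_1-f_0)\frac{\sin\theta y}{\sin(\theta/2)}\,d\theta.$$
By Lemma 5.2 this is at least $c_4\Lambda n^{-3}-O(n^{-4})$ with $c_4>0$, which is positive for $n\ge n_0$. Averaging over the order and using (7) proves (a). ∎

### 5.3 Proof of Theorem 1 and Proposition 3.2

*Proof of Theorem 1.* Take $X_i=x_i$ and $R_i=y_i-\alpha-\beta x_i=\eta_i-\beta\varepsilon_i$. The $R_i$ are iid and continuous. As functions of $\varepsilon_i$, the indicator $\mathbf 1(x_i\le x)$ is nonincreasing and $\mathbb P(R_i\le r\mid\varepsilon_i)$ is nondecreasing. Their covariance is at most zero, so $(X_i,R_i)$ is negatively quadrant dependent.

The statistic $T$ counts the slopes above $\beta$. Thus $\beta<S_{(M)}$ holds exactly when $T\ge N+1-M$. Since $\mathbb P(J\ge N+1-M)=\gamma_M/2$, Theorem 2(a) gives the first inequality.

The event $\beta>S_{(N+1-M+K_0)}$ says that at least $N+1-M$ slopes lie in $(0,\beta)$. Equivalently, at least that many reciprocal slopes exceed $1/\beta$. This is the first event with the two methods exchanged, and the second inequality follows.

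If the groups are separated on both axes, both counts are distributed as $J$. The two error events are disjoint, which gives the stated minimum. ∎

*Proof of Proposition 3.2.* (a) Let $\beta=1$, $\tilde x_1=\tilde x_2=0$ and $\tilde x_i=2i$ for $i\ge3$. Let $\varepsilon_i$ be uniform on $(-1,1)$. With probability $q=1/3$, let $\eta_i$ be uniform on $(0,1/\lambda)$ and call $i$ *high*. Otherwise let $\eta_i$ be uniform on $(-2\lambda,-\lambda)$. As $\lambda\to\infty$, the high points have the largest residuals and are ordered by $-\varepsilon_i$. The others are ordered independently of the $\varepsilon_i$.

We compare the probability that all pairs are concordant with its value $1/n!$ under $\mathbb P_0$, conditioning on the set of high points. There is no difference if neither $1$ nor $2$ is high. Otherwise the event requires $3,\dots,n$ to be high.

- If all points are high, the probability is $0$ instead of $1/n!$.
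- If all but $2$ are high, the event requires $\varepsilon_1>\varepsilon_2$ and $\varepsilon_1>\varepsilon_3>\dots>\varepsilon_n$. Its probability is $(n-1)/n!$ instead of $1/(2(n-1)!)$. The same holds with $1$ and $2$ exchanged.

Hence
$$\mathbb P(1<S_{(1)})\to\frac{1+q^{n-1}\big((n-2)(1-q)-q\big)}{n!}>\frac1{n!}=\frac{\gamma_1}2.$$

(b) A slope has a Cauchy distribution with median $\Sigma_{xy}/\Sigma_{xx}$, and its reciprocal has median $\Sigma_{xy}/\Sigma_{yy}$. The upper limit of $I$ is the reciprocal of the $M$-th smallest reciprocal slope whenever the latter is positive. Since $M/N\to1/2$, the law of large numbers for U-statistics gives both limits.

For $b$ strictly between them, the same normal distribution arises from slope $b$ and a suitable intercept. Take true-value variance $\Sigma_{xy}/b$ and error variances $\Sigma_{xx}-\Sigma_{xy}/b$ and $\Sigma_{yy}-b\Sigma_{xy}$, all of which are positive. A valid confidence set must cover $b$ with probability at least $1-\gamma$ in this model. ∎

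### 5.4 Proof of Theorem 3

Let $C$ be the number of slopes with $|S_{ij}|>1$ minus the number with $|S_{ij}|<1$. Almost surely, $1\in I_{PB}$ exactly when $M\le\#\{|S_{ij}|<1\}\le N-M$, that is, when $|C|\le N-2M$.

Put $U_i=x_i+y_i$, $R_i=\eta_i-\varepsilon_i$ and $s_i=\operatorname{sgn}R_i$. As observed in [6], $|S_{ij}|>1$ is equivalent to $(U_i-U_j)(R_i-R_j)>0$. The sign of $R_i-R_j$ is $s_i$ whenever $|R_i|>|R_j|$. Therefore
$$C=\sum_is_iw_i,\qquad w_i=\sum_{j\in\mathcal N_i,\ |R_j|<|R_i|}\operatorname{sgn}(U_i-U_j).\tag{9}$$
Exchanging $\varepsilon_i$ and $\eta_i$ fixes $(U_i,|R_i|)$ and reverses $s_i$. Under Assumption 2.1(ii), the $s_i$ are thus independent fair signs given all $(U_i,|R_i|)$. We have $|w_i|\le\nu_i$ and $w_i\equiv\nu_i\pmod 2$, where $\nu_i$ counts the $j\in\mathcal N_i$ that precede $i$ in the order of the absolute residuals.

**Extremal models.** Let all errors be iid of the form $\pm\lambda^U$, with a fair sign and $U$ uniform on $(0,1)$. As $\lambda\to\infty$, $|S_{ij}|$ tends to $\infty$ or $0$ according as the largest in modulus of its four errors is an $\eta$ or an $\varepsilon$. So $C$ converges in distribution to $\sum_is_i\nu_i$, for a uniformly random order and independent fair signs. Without replicates this is $W$.

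Alternatively, take no replicates, $\alpha=0$, $\tilde x_i=\lambda^i$, and centred normal errors with standard deviation proportional to $\tilde x_i$. For $j<i$ we then have $S_{ij}\to y_i/x_i$, and $C$ again converges in distribution to $W$.

**Proof of (b).** Under Assumption 2.1(i), the order of the $|R_i|$ is uniform. Generate it by iid uniform variables $V_i$. Then $\nu_i-|\mathcal N_i|V_i$ has second moment $O(n)$, and hence
$$\sum_i\nu_i^2=\frac13\sum_kp_k(n-p_k)^2+o_{\mathbb P}(n^3).$$
Also $N-2M\sim\frac z3(n^3-\sum_kp_k^3)^{1/2}$. The weights in (9) are at most $n$, so the conditional central limit theorem gives the stated coverage as a lower bound. The first extremal model shows that it is the infimum.

**Proof of (a).** Put $y=N-2M+1$. Then $y\asymp n^{3/2}$, and $y$ and $N$ have opposite parity. By (9) and the extremal models, it suffices to show that for large $n$
$$\mathbb P(|W_a|<y)\ge\mathbb P(|W|<y),\qquad W_a=\sum_{i=1}^{n-1}a_is_i,\tag{10}$$
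for all integers $0\le a_i\le i$ with $a_i\equiv i\pmod2$.

Suppose (10) fails along a sequence $n\to\infty$, and put $\Lambda=\sum_i(i^2-a_i^2)\ge1$. The central limit theorem excludes any subsequence with $\Lambda/n^3$ bounded away from zero. So $\Lambda=o(n^3)$.

Let $f_1(\theta)=\prod_i\cos(a_i\theta)$ and $f_0(\theta)=\prod_i\cos(i\theta)$. For $0\le\theta\le\theta_0$ we have $\log\cos(a_i\theta)-\log\cos(i\theta)=\int_{a_i\theta}^{i\theta}\tan u\,du$. Thus Lemma 5.2 applies with $v_0-v_1=\Lambda$.

For larger $|\theta|$ we use $|f_1(\theta)|\le\exp(-\frac12\sum_i\sin^2(a_i\theta))$. If $\theta_0\le|\theta|\le1/n$, the sum is $\gtrsim n^{1/20}$. If $1/n\le|\theta|\le\pi/2$, then
$$\sum_{n/2\le i<n}\sin^2(i\theta)\ge c_5n$$
for an absolute $c_5>0$. This follows from a Riemann sum when $n|\theta|$ is bounded, and from a geometric sum otherwise. Replacing $i$ by $a_i$ changes the sum by at most $|\theta|\sum_{i\ge n/2}(i-a_i)\le2|\theta|\Lambda/n$. Consequently,
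$$f_0(\theta),\,f_1(\theta)=O(n^{-4})\quad\text{for }\theta_0\le|\theta|\le\Theta:=\min\Big(\frac\pi2,\frac{c_5n^2}{4\Lambda}\Big).$$
Note that $n\Theta\to\infty$.

If $\Theta=\pi/2$, use inversion on the lattice $N+2\mathbb Z$. The difference of the two sides of (10) is
$$\frac1\pi\int_{-\pi/2}^{\pi/2}(f_1-f_0)\frac{\sin\theta y}{\sin\theta}\,d\theta,$$
which is positive by Lemma 5.2.

If $\Theta<\pi/2$, fix a smooth even function $\zeta$ that is supported in $[-1,1]$ and equals one near zero. Every symmetric variable $Y$ with characteristic function $f$ satisfies
$$\mathbb P(|Y|<y)=\frac1\pi\int f(\theta)\zeta(\theta/\Theta)\frac{\sin\theta y}\theta\,d\theta+O\Big(\frac1\Theta\int_{-\Theta}^\Theta|f|\Big).$$
Indeed, the main term is the probability smoothed by a rapidly decreasing kernel of mass one and width $1/\Theta$. The error is thus $O(\sup_x\mathbb P(|Y-x|\le1/\Theta))$. Esseen's inequality [7] bounds this supremum by an absolute constant times $\Theta^{-1}\int_{-\Theta}^\Theta|f|$.

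For $W_a$ and $W$ the error is $O(\Lambda n^{-7/2})$. By Lemma 5.2 the difference of the main terms is $\gtrsim\Lambda n^{-3}$. So (10) holds in both cases, a contradiction. ∎

### 5.5 Proof of Theorem 4

Take $Z_i=(x_i,\eta_i-\beta\varepsilon_i)$ as in Section 5.3, and put $\tilde C=2T-N$. The residual $R_i$ now has its own symmetric distribution function $G_i$. Quadrant dependence still gives
$$\Delta_i(x,r):=F_i(x)G_i(r)-\mathbb P(X_i\le x,R_i\le r)\ge0.$$
Define $D'$ as before. As in (1),
$$\mathbb E[2\chi(Z_i,Z_j)-1\mid Z_i]=(2F_j(X_i)-1)(2G_j(R_i)-1)-4\Delta_j(Z_i).$$
By symmetry, $\mathbb E[2G_j(R_i)-1]=0$. By negative quadrant dependence, the product on the right therefore has mean at most zero. Hence $\mathbb E\tilde C\le-2D'$.

If $D'>n^{7/4}$, Chebyshev's inequality gives $\mathbb P(\tilde C\ge0)=o(1)$. Otherwise note that $|2G_j(r)-1|=\mathbb P(|R_j|<|r|)$. By Jensen's inequality, the linear part of the Hoeffding decomposition of $\tilde C$ has variance at most
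$$\sum_i\mathbb E\big[\#\{j:|R_j|<|R_i|\}^2\big]+O(nD')\le\frac{n^3}3+o(n^3).$$
Its summands are independent and $O(n)$, and the remainder has variance $O(n^2)$. Every subsequential limit of $n^{-3/2}(\tilde C-\mathbb E\tilde C)$ is therefore centred normal, possibly degenerate, with variance at most $1/3$. Uniformly over all models,
$$\mathbb P(\beta<S_{(M)})\le\mathbb P\big(\tilde C>z\sqrt{n^3/3}\,\big)\le\gamma/2+o(1).$$
Exchanging the methods gives the same bound for the upper limit.

For equality without replicates, take $\alpha=0$, $\beta=1$, $\tilde x_i=\lambda^i$ and errors uniform on $(-\lambda^i/2,\lambda^i/2)$. For $\lambda>3$ we have $K_0=0$. As $\lambda\to\infty$, $\tilde C$ converges in distribution to $W$. The coverage thus approaches $\mathbb P(|W|\le N-2M)$, which tends to $1-\gamma$. ∎
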